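# The worst-case number of cuts of stabilized Benders decomposition on integer variables in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the quadratically stabilized Benders method of Zaourar and Malick when the master set consists of the integer points of a convex set of diameter at most $D$ in $\mathbb R^n$, with $n\ge2$ and the parameters of the method fixed. With an exact oracle, the worst-case number of cuts between two updates of the level is $D^{2-2^{2-n}+o(1)}$. The exponent is below two in every dimension, whereas the classical method can visit all $\Theta(D^n)$ integer points of a cube. Nothing is assumed about the size of the subgradients or the depth of the feasibility cuts. If inexact oracles are allowed, with tolerances far below the oracle error, the exponent becomes $2-2^{1-n}$: inexactness costs exactly one dimension.

**Keywords** Benders decomposition · quadratic stabilization · level method · worst-case complexity · geometry of numbers

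## 1 Introduction

Benders decomposition (Benders, 1962) alternates between a master problem, which proposes a point, and a subproblem, which answers with a cut. Zaourar and Malick (2014) stabilize the master by projecting the incumbent onto a level set of the cutting-plane model. In their experiments this saves iterations, and above all feasibility cuts. Their analysis does not account for the saving: on a finite master set, it bounds the number of feasibility cuts by the number of points, as for the classical method.

The related literature follows three lines. On convex sets, the level method has a complexity bound in terms of a Lipschitz constant (Lemaréchal et al, 1995). With integer variables, convergence is known for several stabilized Benders and outer-approximation schemes (de Oliveira, 2016; van Ackooij et al, 2016; Kronqvist et al, 2020). Finally, algorithms that query centerpoints need only $O(\log D)$ calls in fixed dimension (Basu and Oertel, 2017; Basu, 2023), but they do not use a Benders master. We know of no earlier determination of the worst case of the stabilized method as a function of $D$.

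This paper asks how long the method can keep generating cuts without improving either of its bounds. For pure integer variables in fixed dimension and an exact oracle, the answer is $D^{2-2^{2-n}+o(1)}$. The exponents are $1,\frac32,\frac74,\frac{15}8,\dots$ for $n=2,3,4,5,\dots$. The projection alone gives the exponent $2-2^{1-n}$. The gain of one further dimension, which is the main difficulty, comes from two features of this algorithm: its center is feasible, and its null steps fail a descent test.

Section 2 recalls the method and extracts two geometric properties of its iterates. Section 3 gathers lattice tools. Section 4 states the result and proves the upper bounds, and Section 5 gives matching examples.

## 2 The stabilized method on integer variables

### 2.1 Framework

We minimize a closed convex function $v$, with domain $V$, over $Y=P\cap\mathbb Z^n$, where $P$ is convex with diameter at most $D$. At $y\in Y\cap V$, the oracle returns an affine function $c_y$ with $c_y\le v$ on $Y$ and $c_y(y)\ge v(y)-\eta$. It is *exact* if $\eta=0$. At $y\notin V$, it returns a half-space containing $V$ but not $y$.

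The method (Zaourar and Malick, 2014, Algorithm 2) has parameters $\kappa,\lambda\in(0,1)$. It maintains a center $\hat y\in Y\cap V$, the value $v^{\rm up}=c_{\hat y}(\hat y)$, a lower bound $v^{\rm low}$, and the level $v^{\rm lev}=\lambda v^{\rm up}+(1-\lambda)v^{\rm low}$. While $\Delta=v^{\rm up}-v^{\rm low}$ exceeds a tolerance $\varepsilon\ge0$, it solves

$$\min\{\|y-\hat y\|^2:\ y\in Y \text{ satisfies the feasibility cuts, and } c(y)\le v^{\rm lev}\text{ for all stored } c\}.\tag{1}$$

If (1) is infeasible, $v^{\rm low}$ is raised to $v^{\rm lev}$. Otherwise the oracle is called at a solution $y$ and the cut is stored. If $y\in V$ and $c_y(y)\le v^{\rm up}-\kappa(v^{\rm up}-v^{\rm lev})$, the step is *serious* and $y$ becomes the center. The other steps with $y\in V$ are *null*.

A *phase* is the run of iterations between two updates of the level. It ends with a serious step or an infeasible master. Cuts may be deleted only between phases.

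### 2.2 Two properties of a phase

Take the center as origin, and call $t(y)=\|y\|^2$ the *time* of $y$. The next proof uses the parity argument of Bell (1977) and Scarf (1977). The squared norm also serves as a clock in the work of Dillon and Varadarajan (2023) on convex layers.

**Lemma 1 (Iterates of a phase)** *Let $X$ be the set of iterates of one phase in one class modulo $2\mathbb Z^n$. Then $t$ increases strictly along $X$, and*

$$\|x-y\|^2\le2|t(x)-t(y)|\qquad(x,y\in X).\tag{2}$$

*If the oracle is exact, then also*

$$y\notin\mu\operatorname{conv}\{x\in X:t(x)>t(y)\}\qquad(y\in X,\ \kappa\le\mu\le1).\tag{3}$$

*Proof* Let $x$ come after $y$. The step at $y$ is not serious, so $y$ violates its own cut and $x\ne y$. The integer point $(x+y)/2$ was feasible in (1) when $y$ was chosen. Hence $t(y)\le\frac12(t(x)+t(y))-\frac14\|x-y\|^2$, which gives the first two claims.

Let $p$ be a convex combination of later iterates. If $y\notin V$, the half-space returned at $y$ contains $0$ and $p$, hence $\mu p$. If the step is null and $\eta=0$, then $c_y(0)\le v(0)=v^{\rm up}$ and $c_y(p)\le v^{\rm lev}$. Thus $c_y(\mu p)\le v^{\rm up}-\kappa(v^{\rm up}-v^{\rm lev})<c_y(y)$. □

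## 3 Rational subspaces

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $n$ and $\kappa$, unless stated otherwise. We write $y_E$ for the orthogonal projection of $y$ on a subspace $E$.

A subspace is *rational* if it is spanned by integer vectors. Let $d(E)\ge1$ be the covolume of $E\cap\mathbb Z^n$, with $d(\{0\})=1$. We use three standard facts (see Cassels, 1959).

- For rational $E\subset W$, the projection of $W\cap\mathbb Z^n$ on $W\cap E^\perp$ is a lattice of covolume $d(W)/d(E)$.
- The lattice $E\cap\mathbb Z^n$ has a *reduced* basis, whose norms have product $O(d(E))$.
- In a planar lattice of covolume $A$, nondegenerate triangles have area at least $A/2$. So a centered rectangle of area $A'$ contains $O(1+A'/A)$ pairwise nonparallel lattice vectors.

Define a weight by $w(\{0\})=1$ and $w(W)=d(W)^{-2}\max_E w(E)$, where $E$ ranges over the rational hyperplanes of $W$. Thus $w(W)\le d(W)^{-2}$. The next two lemmas are proved in the Appendix.

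**Lemma 2 (Adding a vector)** *Let $E$ be rational, $b\in\mathbb Z^n\setminus E$ and $E'=E+\mathbb Rb$. If $\|b\|^2\le\beta$ and $(y\cdot b)^2\le\beta\sigma$, then*
$$d(E')^2(\|y_{E'}\|^2+\sigma)\le3\beta\,d(E)^2(\|y_E\|^2+\sigma).$$

**Lemma 3 (Sums of weights)** *Let $W$ be rational and $p>1$. Summing over rational subspaces of $W$, with constants depending also on $p$,*
$$\sum_{\operatorname{codim}E=1}w(E)^p\lesssim\big(d(W)^2w(W)\big)^p,\qquad\sum_{\operatorname{codim}E=2}\Big(\frac{w(E)}{d(E)}\Big)^p\lesssim\min\{1,d(W)^3w(W)\}^p.$$

## 4 Complexity analysis

### 4.1 Complexity result

**Theorem 1 (Length of a phase)** *Fix $n\ge2$, $\kappa$ and $\lambda$, and let $D\to\infty$. Consider the largest number of oracle calls in one phase, over all instances of Section 2.1, all initial data and all tolerances.*

*(a) For exact oracles, it is $D^{2-2^{2-n}+o(1)}$. This exponent is attained by null steps alone, and also by feasibility cuts alone.*

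*(b) For oracles with arbitrary error $\eta\ge0$, it is $D^{2-2^{1-n}+o(1)}$.*

Each phase multiplies $\Delta$ by at most $\max\{1-\lambda,1-\kappa(1-\lambda)\}<1$. This bounds the whole run.

**Corollary 1** *In this setting, with an exact oracle, initial gap $\Delta_1$ and $0<\varepsilon<\Delta_1$, the method stops after at most $D^{2-2^{2-n}+o(1)}(1+\log(\Delta_1/\varepsilon))$ oracle calls.*

*Remark 1* **(On the assumptions)** The upper bounds hold for every tie-breaking rule in (1) and every bundle reduction. They concern general integer variables in fixed dimension, and give no information on binary problems. The example for (b) uses a tolerance of order at most $\eta D^{-n}$.

### 4.2 Scales

The upper bounds come from the following statement.

**Proposition 1** *Let $X\subset\mathbb Z^n$ satisfy (2) and lie in a shell $r\le\|y\|\le r/\kappa$, with $r\ge1$. Let $T$ be the least power of two exceeding $r^2/\kappa^2$. Then $|X|\le T^{1-2^{-n}+o(1)}$. If $X$ also satisfies (3), then $|X|\le T^{1-2^{1-n}+o(1)}$.*

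We argue along an arbitrary sequence of such sets with $T\to\infty$, passing to subsequences as needed. Write $A\preccurlyeq B$ for $A\le T^{o(1)}B$. All our subspaces will have $w(E)\ge T^{-O(1)}$. For sums over these, letting $p\downarrow1$ shows that Lemma 3 holds with $p=1$ and $\preccurlyeq$.

An integer vector $b$ is *$\sigma$-short for $y$* if $\|b\|^2\le\sigma$ and $|y\cdot b|\le\sigma$. By (2), if $x,y\in X$ and $|t(x)-t(y)|\le\sigma/2$, then $x-y$ is $\sigma$-short for $y$.

For $1\le k\le n$, let $S_k(y)\in[1,2\sqrt T]$ be the least power of two for which the short vectors span at least $k$ dimensions. Starting from $F_0(y)=\{0\}$, obtain $F_k(y)$ by adding to $F_{k-1}(y)$ an independent $S_k(y)$-short vector. After replacing $X$ by a subset smaller by a factor $(\log T)^{O(1)}$, we have, for all $y\in X$ and all $k$,
$$S_k(y)=S_k,\qquad d(F_k(y))\asymp d_k,\qquad1+\|y_{F_k(y)}\|^2\asymp p_k,$$
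with $d_k\ge1$. Put $S_0=1$, $S_{n+1}=T$ and $R_k(\sigma)=d_k^2(p_k+\sigma)$.

A *scale* is a power of two in $[1/2,T]$. A *$\sigma$-block* is a nonempty set $\{y\in X:i\sigma\le t(y)<(i+1)\sigma\}$, with $i$ an integer. If there are $K(\sigma)$ such blocks, set
$$m(\sigma)=|X|/K(\sigma),\qquad g(\sigma)=\sigma/m(\sigma).$$
These are the mean size of a block and the mean time per point. Both are nondecreasing, and at most double when $\sigma$ doubles. Moreover $g(1/2)=1/2$ and $g(T)=T/|X|$.

**Lemma 4 (Blocks are flat)** *If $0\le k<n$ and $S_{k+1}\ge4S_k$, then $F_k(y)$ is constant on each $(S_{k+1}/8)$-block, and the block lies in a translate of this subspace.*

*Proof* Let $\sigma=S_{k+1}/4$, and let $x,y$ be in the block. The vector $x-y$ is $\sigma$-short for $y$, so each $\sigma$-short vector for $x$ is $2\sigma$-short for $y$. Since $S_k\le\sigma$ and $2\sigma<S_{k+1}$, all these vectors lie in $F_k(y)$. □

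For $k=n$, the conclusion holds trivially on all of $X$.

**Lemma 5 (Growth)** *For $1\le k\le n$ and scales $S_k\lesssim\sigma\le\sigma'\le S_{k+1}$,*

$$m(\sigma')\lesssim\frac{p_k+\sigma}{g(\sigma)},\qquad\frac{R_k(\sigma')}{g(\sigma')}\lesssim\frac{R_k(\sigma)}{g(\sigma)}.\tag{4}$$

*For $1\le k<n$,*

$$R_{k+1}(S_{k+1})\lesssim S_{k+1}R_k(S_{k+1})\le R_k(S_{k+1})^2.\tag{5}$$

*Proof* If $S_{k+1}<4S_k$, then $\sigma\asymp\sigma'$ and (4) is clear. Otherwise a $\sigma'$-block splits into $O(1)$ flat pieces by Lemma 4. On each piece $t(y)-\|y_{F_k}\|^2$ is constant, so the times span $O(p_k)$. Hence $K(\sigma)\lesssim K(\sigma')(1+p_k/\sigma)$. This is the first inequality, and the second follows from $\sigma'=m(\sigma')g(\sigma')$. Lemma 2 gives (5). □

A $S_1$-block has $O(1)$ points, so $R_1(S_1)\lesssim S_1^2\asymp g(S_1)^2$ by Lemma 2. Lemma 5 then gives $R_k(\sigma)\lesssim g(\sigma)^{2^k}$ on $[S_k,S_{k+1}]$, by induction on $k$. In particular $T\le R_n(T)\lesssim(T/|X|)^{2^n}$. This proves the first bound of Proposition 1.

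### 4.3 Covers

Assume now that (3) holds and that the second bound fails. Then, for some fixed positive power $M$ of $T$,

$$T\ge M^{2^n}g(T)^{2^{n-1}}.\tag{6}$$

We will show that many points are surrounded, in more and more directions, by points of nearly the same time. In the end this contradicts (3).

**Lemma 6 (Consequences of (6))** *Let $1\le k\le n$, and let $\tau$ be a scale with $S_k\lesssim\tau\le S_{k+1}$. Put $\gamma=g(\tau)$, $R=R_k(\tau)$ and $S=S_{k+1}$. Then*

$$R\gtrsim M\gamma^{2^{k-1}}.\tag{7}$$

*If $2\le k<n$, then also*

$$\frac{\gamma^{2^k-1}}R+\gamma^{2^{k-1}-1}\sqrt{\frac SR}\lesssim\frac{m(S)}{\sqrt M},\qquad R\,(p_k+\tau)\gtrsim M\gamma^{2^k}.\tag{8}$$

*Proof* Consider the ratio $R_k(\sigma)/g(\sigma)^{2^{k-1}}$. By Lemma 5, up to constants, it does not increase with $\sigma$ and is at most squared when $k$ increases. Its final value is at least $M^{2^n}$, which gives (7).

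Apply (7) to $k+1$ at scale $S$, and then use (5) and (4). This yields $Mg(S)^{2^k}\lesssim SR\,g(S)/\gamma$. For $k\ge2$ we obtain
$$R\,m(S)\gtrsim M\gamma\,g(S)^{2^k-2}\ge Mg(S)\gamma^{2^k-2}.$$
Both parts of (8) follow, using $g(S)\ge\gamma$, $S=m(S)g(S)$ and $m(S)\lesssim(p_k+\tau)/\gamma$. □

Write $H(y,s)=\operatorname{conv}\{x\in X:|t(x)-t(y)|\le s\}$.

**Lemma 7 (Rays)** *Let $y,y'\in X$. Every $p\in H(y',s)$ satisfies $|t(p)-t(y')|\le3s$. If $\nu y\in H(y',s)$ for some $\nu>0$, then $t(y)\ge t(y')-3s$.*

*Proof* For a convex combination $p=\sum\alpha_ix_i$, we have
$$t(p)=\sum_i\alpha_it(x_i)-\tfrac12\sum_{i,l}\alpha_i\alpha_l\|x_i-x_l\|^2.$$
The first claim follows from (2). If $p=\nu y$ and $t(y)<t(y')-3s$, then all the $x_i$ are later than $y$, and $\nu>1$. The shell condition gives $\nu\le1/\kappa$, contradicting (3). □

A *$j$-cover at scale $\sigma$* is a set $Z\subset X$ with $|X|\preccurlyeq|Z|$, partitioned into *types*. Each type carries a rational subspace $E$ of dimension $j$ and two boxes $B\subset\Omega$ in $E$, centered at $0$, with the same orthogonal axes. Its *cost* is $\operatorname{vol}\Omega/\operatorname{vol}B$. We require, uniformly for every point $y$ and its type:

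- **(C1)** $E$ is spanned by $O(\sigma)$-short vectors for $y$, $y_E\in\Omega$, and $\|y_E\|^2+\sigma\preccurlyeq w(E)g(\sigma)^{2^j}$.
- **(C2)** $y+B\subset H(y,O(\sigma+S_{j+1}))$.
- **(C3)** Every translate of $B$ contains $O(1)$ points of the type.
- **(C4)** The types with a given $E$ have total cost $\preccurlyeq w(E)g(\sigma)^{2^j-1}$.

The set $X$ is a $0$-cover at scale $1/2$, with one type of cost $1$.

**Lemma 8 (Extending a cover)** *A $j$-cover with $j\le n-2$ yields a $j'$-cover, at some scale $\tau$, with $j<j'\le n-1$. If $j'=n-1$, its subspaces $E'$ satisfy one of the following:*

*(i) $E'=F_{n-1}(y)$, $S_n\ge4S_{n-1}$ and $\tau\le S_n$;*

*(ii) $d(E')\lesssim\sqrt T/\tau$ and $S_n\lesssim\tau$.*

*Proof* **Step 1: the new scale.** By pigeonholing, assume that $d(E)\asymp\delta$ and $w(E)\asymp\omega$ for all types. Choose $L=T^{o(1)}$ so large that the product of the $T^{o(1)}$ factors in the definition of the cover, each taken at least $1$, is $o(L)$.

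Let $\tau$ be the least scale with $\tau\ge L\sigma$ and $m(\tau)\ge L\omega g(\sigma)^{2^j-1}$. It exists by (6) and (C1). Minimality and (C1) give $m(\tau)\preccurlyeq\omega g(\sigma)^{2^j-1}$. With $\gamma=g(\tau)$, it follows that

$$\|y_E\|^2\le\tau\preccurlyeq\omega\gamma^{2^j},\qquad\delta^2\tau\preccurlyeq\gamma^{2^j}.\tag{9}$$

Partition each $\Omega$ into $O(\text{cost})$ *cells*, each contained in a translate of $B/4$. Two points are *alike* if they have the same type and their projections lie in the same cell. In that case $y_E-y'_E\in B/2$. A *group* is a maximal set of alike points in one $\tau$-block.

Call $Z$ *mixed* if some $\tau$-block contains points of $Z$ with different subspaces $E$. If $Z$ is not mixed, then (C4) and the choice of $\tau$ show that there are $o(|Z|)$ groups.

**Step 2: the dimension at scale $\tau$.** Let $k$ be the least index below $n$ with $S_{k+1}>8^{k+1}\tau$, or $k=n$ if there is none. Then $S_k\lesssim\tau$, and $W=F_k(y)$ contains $E$. Put $R=R_k(\tau)$ and $S=S_{k+1}$. By Lemma 4, $W$ is constant on each $\tau$-block and each $(S/8)$-block, and the block lies in a translate of $W$.

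If $k=j$, then $Z$ is not mixed and each group has $O(1)$ points by (C3). This is impossible, so $k>j$. In particular (C2) gives $y+B\subset H(y,O(\tau))$.

We obtain $W$ from $E$ by adding $k-j$ vectors that are $O(\tau)$-short. If $Z$ is mixed, choose $y$ in a block containing a second subspace $\tilde E\ne E$. The first added vector $b$ can then be taken from a reduced basis of $\tilde E$. It satisfies $\|b\|^2\lesssim\delta^2$, and $(y\cdot b)^2\lesssim\delta^2\tau$ by (2) and (9). Lemma 2 gives

$$R\lesssim\delta^2\tau^{k-j+1},\qquad\text{and}\quad R\lesssim\delta^4\tau^{k-j}\ \text{ if $Z$ is mixed}.\tag{10}$$

If $k-j\ge3$, then $k-j+1\le2^{k-j-1}$, so (9) and (10) give $R\preccurlyeq\gamma^{2^{k-1}}$, contradicting (7). The same contradiction arises if $k=j+2$ and $Z$ is mixed. Two cases remain: $k=j+1$, and $k=j+2$ with $Z$ not mixed.

**Step 3: promotion.** Let $E'=E+\mathbb Rb$, where $b\notin E$ is $O(\tau)$-short for $y$. Let $e$ be a unit normal to $E$ in $E'$, and put $h=d(E')/d(E)$. We may *promote* $y$ if two points $y_\pm$ alike to $y$ lie in $y+E'$, strictly on opposite sides of $y+E$, at times within $O(\tau+S_{j+2})$ of $t(y)$.

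These points are at distance at least $h$ from $y+E$. So $B'=B/2+[-h,h]e$ satisfies
$$y+B'\subset\operatorname{conv}\big((y_-+B)\cup(y_++B)\big).$$
By (C3), among alike points in one translate of $E'$ and in such a time range, all but $O(1)$ can be promoted.

We check that a constant fraction of promoted points forms a $(j+1)$-cover at scale $\tau$. The new types are the pairs (old type, $E'$), and (C2) and (C3) are immediate. By Lemma 2 and (9),
$$d(E')^2(\|y_{E'}\|^2+\tau)\lesssim\delta^2\tau^2\preccurlyeq\omega\gamma^{2^{j+1}}.$$
Take $\Omega'=\Omega+[-h',h']e$, where $h'=C\delta\tau/d(E')\ge h$ and $C$ is a large constant. Then (C1) holds, because $w(E')\ge w(E)/d(E')^2$. The cost is multiplied by $O(h'/h)\preccurlyeq\gamma^{2^j}/d(E')^2$. Summing over $E\subset E'$ with Lemma 3 gives (C4).

**Step 4: the case $k=j+1$.** We promote with $E'=W$, so alternative (i) holds if $k=n-1$. If $Z$ is not mixed, promotion within groups loses $o(|Z|)$ points.

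If $Z$ is mixed, then $j\ge1$, and we promote within $(S/8)$-blocks. Fix such a block and a point $y^0$ in it. Each subspace $E$ occurring there satisfies $\|y^0_E\|^2\lesssim S$. Choose a hyperplane $E^-$ of $E$ with $w(E)=w(E^-)/d(E)^2$. Then $d(E^-)\le1/w(E^-)\lesssim1/(\omega\delta^2)$.

Given $E^-$, the subspace $E$ is determined by a vector $u$ of the projected lattice in the plane $W\cap(E^-)^\perp$. This vector has length $d(E)/d(E^-)$ and satisfies $|y^0\cdot u|\lesssim\sqrt S\|u\|$. Hence it lies in a centered rectangle of area
$$O\Big(\delta^2d(E^-)^{-2}\sqrt{S/(p_k+\tau)}\Big).$$
Indeed, this is trivial if $p_k\lesssim S$. Otherwise the projection of $y^0$ on the plane has squared norm $\asymp p_k$.

The lattice has covolume $\asymp d_k/d(E^-)$, so there are $O(1+\delta^2d(E^-)^{-1}\sqrt{S/R})$ choices of $E$. Summing over $E^-$ with Lemma 3, and then using (9) and (10),
$$\sum_{E\text{ in the block}}w(E)\preccurlyeq\frac1{\omega\delta^4}+\sqrt{\frac SR}\preccurlyeq\frac{\gamma^{2^j}}R+\sqrt{\frac SR}.$$
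By (C4) and (8), the block has $\preccurlyeq m(S)/\sqrt M$ classes of alike points. The total loss is $\preccurlyeq|X|/\sqrt M$, which is $o(|Z|)$.

**Step 5: the case $k=j+2$.** First, $\tau=o(p_k)$. For $k<n$, compare the second part of (8) with $R\tau\lesssim\delta^2\tau^4\preccurlyeq\gamma^{2^k}$. For $k=n$, use $p_n\asymp T$ and $\tau^2\preccurlyeq T/M$.

Let $z$ be the projection of $y$ on the plane $W\cap E^\perp$, so that $\|z\|^2\asymp p_k$. For a small constant $c_0$, set
$$a=\frac\tau{\sqrt{p_k}},\qquad\ell=\frac{c_0d_k}{\delta a}\asymp\frac{\sqrt R}{\delta\tau}.$$
By (10), $\ell^2\lesssim\tau$. Divide the plane into equal sectors of angle $\asymp\ell/\sqrt{p_k}$.

Within a group, $\|z\|$ varies by $O(a)$. The projections of a group that fall in one sector therefore lie in a rectangle of area $O(a\ell)=O(c_0d_k/\delta)$. For small $c_0$ they are collinear. So all but $O(1)$ of the corresponding points can be promoted, with $d(E')\lesssim\delta(a+\ell)$.

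If half of $Z$ is promoted in this way, we are done. When $k=n$, alternative (ii) holds, since $\delta\ell\lesssim1/a$ and $\delta a^2\preccurlyeq1/M$.

Otherwise, discard the promoted points. Each group now has $O(1)$ points per sector, and its directions lie in an arc of length $O(\sqrt{\tau/p_k})=o(1)$. Discard also the points in the two extreme occupied sectors on each side of each group. This loses $o(|Z|)$ points.

Every remaining $y$ has two points $y_\pm$ in its original group, one on each side, separated from the sector of $y$ by a full sector. Let $e$ be the unit bisector of the sector of $y$, and let $f$ be a unit vector orthogonal to $e$ in the plane. Then $\pm f\cdot(y_\pm-y)\gtrsim\ell$ and $|e\cdot(y_\pm-y)|\lesssim a$. For suitable constants $c,C>0$, put
$$B^*=B/2+[-c\ell,c\ell]f,\qquad\Omega^*=\Omega+[-C\ell,C\ell]f.$$
The projection of $y$ on $E+\mathbb Rf$ lies in $\Omega^*$. Interpolating between $y_-+B$ and $y_++B$ shows that

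$$\text{for each }u\in B^*\text{ there is }s=O(a)\text{ with }y+u+se\in H(y,O(\tau)).\tag{11}$$

**Step 5a: $k<n$.** In each $(S/8)$-block, classify the remaining points by type, sector, and cell of the pair $(B^*,\Omega^*)$. For each $E$, only $O(\sqrt S/\ell)$ sectors occur. By (C4), (9), Lemma 3 and (8), the number of classes in the block is
$$\preccurlyeq\gamma^{2^j-1}\delta\tau\sqrt{\frac SR}\sum_{E\subset W}w(E)\preccurlyeq\gamma^{2^{k-1}-1}\sqrt{\frac SR}\lesssim\frac{m(S)}{\sqrt M}.$$

Consider points of one type and one sector in a translate of $B^*+[-a,a]e$. On a translate of $W$,
$$t(y)=\text{const}+\|y_E\|^2+(f\cdot y)^2+(e\cdot y)^2.$$
So their times span $O(\tau)$. They belong to $O(1)$ groups, and hence there are $O(1)$ of them.

Consequently, all but $O(1)$ points of each class have classmates above and below them in direction $e$, at distance at least any prescribed constant multiple of $a$. For these points, (11) applied to the two classmates gives
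$$y+B''\subset H(y,O(S)),\qquad B''=B^*/2+[-a,a]e.$$
Only $o(|Z|)$ points are lost.

Take as new types the triples (old type, $W$, sector), with $\Omega''=\Omega^*+[-C\sqrt{p_k},C\sqrt{p_k}]e$. We have just verified (C2) and (C3). Summing over sectors multiplies the cost of an old type by
$$O\Big(\frac{p_k}{a\ell}\Big)\lesssim\frac{\delta R}{d_k^3}\lesssim\frac{\delta^3\tau^3}{d_k^3}\preccurlyeq\frac{\gamma^{3\cdot2^j}}{\delta d_k^3}.$$
The second sum of Lemma 3 now gives (C4).

For (C1), add one $O(\tau)$-short vector of $W$ to $E$. The resulting $E'$ has $d(E')^2\lesssim\delta^2\tau$, so $w(W)\gtrsim\omega/(\delta^2\tau d_k^2)$. By (10) and (9),
$$p_k+\tau\lesssim\frac{\delta^2\tau^3}{d_k^2}\lesssim w(W)\,(\delta^2\tau)^2\,\frac\tau\omega\,\tau\preccurlyeq w(W)\gamma^{2^k}.$$
We have a $k$-cover at scale $\tau$, and (i) holds if $k=n-1$.

**Step 5b: $k=n$ is impossible.** Classify the remaining points by type, sector, and a translate of $B/(8\sqrt T)$ containing $y_E/\|z\|$. For each type, $O(\text{cost})$ translates suffice, and there are $O(\delta\tau)$ sectors. By (C4), (9) and Lemma 3, there are $\preccurlyeq\gamma^{2^{n-1}-1}$ classes.

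Let $y,y'$ be in one class. The ray through $z$ meets the projection of the segment $[y'_-,y'_+]$ at a point $\nu z$, with $\nu\|z\|=\|z'\|+O(a)$. Hence
$$\nu y_E-y'_E\in B/4+O(\tau/T)\,\Omega\subset B/2.$$
The last inclusion uses $\Omega\subset\text{cost}\cdot B$ and $\text{cost}\cdot\tau\preccurlyeq T/M$. Therefore
$$\nu y\in\operatorname{conv}\big((y'_-+B)\cup(y'_++B)\big)\subset H(y',O(\tau)).$$

By Lemma 7 and symmetry, the times in a class span $O(\tau)$. Then $\|z\|=\|z'\|+O(a)$, and the same computation gives $y_E-y'_E\in B/2$. A class thus meets $O(1)$ groups and one sector, so it has $O(1)$ points. This gives $|X|\preccurlyeq g(T)^{2^{n-1}-1}$. Since $T=|X|g(T)$, it contradicts (6). □

### 4.4 End of the proof

*Proof (of Proposition 1)* It remains to refute (6). Repeated use of Lemma 8 gives an $(n-1)$-cover at a scale $\tau$, satisfying (i) or (ii). Put $z=y-y_E$. By (C1) and (6), $\|z\|\asymp\sqrt T$.

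Classify the points by type, by the side of $E$ on which they lie, and by a translate of $B/(8\sqrt T)$ containing $y_E/\|z\|$. By (C4) and Lemma 3, there are $\preccurlyeq g(T)^{2^{n-1}-1}$ classes.

For $y,y'$ in one class and $\nu=\|z'\|/\|z\|$, we have $\nu y\in y'+B$. By (C2) and Lemma 7, the times in a class span $O(\tau+S_n)$. By (C3), a class has $O(1)$ points in each translate of $E$.

A class also meets only $O(1)$ translates of $E$. In case (i), this follows from Lemma 4. In case (ii), Lemma 7 gives $t(\nu y)=t(y)+O(\tau)$. Hence $\big|\|z'\|-\|z\|\big|\lesssim\tau/\sqrt T\lesssim1/d(E)$, and $1/d(E)$ is the spacing of the integer translates of $E$.

Thus $|X|\preccurlyeq g(T)^{2^{n-1}-1}$, which contradicts (6). □

*Proof (of Theorem 1)* Split the nonzero iterates of a phase into $2^n$ parity classes and $O(\log D)$ shells. Lemma 1 and Proposition 1 give both upper bounds. The lower bounds are Examples 1–3 below. □

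## 5 Worst-case examples

### 5.1 Examples for the stabilized method

The cube $\{0,\dots,q\}^k$ has $Q=(q+1)^k$ points, ranked lexicographically by $\rho(z)=\sum_jz_j(q+1)^{j-1}$. Let $z^1=0,z^2,\dots,z^N$ be its points satisfying
$$\sum_{l<j}z_l^2\le2z_j\qquad(j=1,\dots,k),$$
listed by increasing rank. Put $\rho_i=\rho(z^i)$.

**Lemma 9** *The point $z^i$ is the unique point of least norm in the cube with $\rho\ge\rho_i$. Moreover $N\gtrsim q^{2-2^{1-k}}$.*

*Proof* Suppose $\rho(z)>\rho_i$, and let $j$ be the last coordinate where $z$ and $z^i$ differ. Then
$$\|z\|^2-\|z^i\|^2\ge2z^i_j+1-\sum_{l<j}(z^i_l)^2\ge1.$$
For the count, set $r_k=q/2$ and $r_{j-1}=\sqrt{r_j/(2k)}$, so that $r_j\asymp q^{2^{j-k}}$. For large $q$, every integer point of $\prod_j[r_j,2r_j]$ is in the list. □

In all examples $Y=\{0,\dots,q\}^n$, with $q=\lfloor D/\sqrt n\rfloor$. The function $v$ is polyhedral, hence the value function of a linear subproblem. In Examples 1–3 the center is $0$ and $v\ge0$. We take $v^{\rm low}=-\lambda v^{\rm up}/(1-\lambda)$, so that the level is $0$.

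*Example 1: Null steps with an exact oracle.* Let $k=n-1$, $y=(z,u)$, $\varepsilon<1$, and
$$v(z,u)=\max\Big\{0,\ 1-u,\ \max_{i<N}Q^{N-i}\big(\rho_{i+1}u-\rho(z)\big)\Big\}.$$
Here $v^{\rm up}=1$, and the cut at the center imposes $u\ge1$. The first iterate is $(z^1,1)$. At $(z^i,1)$ with $i<N$, only the $i$-th piece is active, and its value exceeds $1$. The step is null and imposes $\rho(z)\ge\rho_{i+1}u$. By Lemma 9, the next iterate is $(z^{i+1},1)$. The phase has at least $N-1\gtrsim D^{2-2^{2-n}}$ null steps.

*Example 2: Feasibility cuts with an exact oracle.* With the same notation, let $v=\max\{0,1-u\}$ on $V=\{\rho(z)\ge\rho_iu\text{ for all }i\le N\}$. At $(z^i,1)$, let the oracle return the violated inequality $\rho(z)\ge\rho_{i+1}u$. The iterates are as before, and there are $N-1$ feasibility cuts.

*Example 3: An inexact oracle.* Let $k=n$, $\eta>0$, $s=\eta/Q$, $\varepsilon\le s$, and $v=s\max\{0,\rho_N-\rho\}$. At $z^i$ with $i<N$, return
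$$c_i=s\,\frac{\rho_{i+1}-\rho}{\rho_{i+1}-\rho_i}.$$
This answer is valid, because $c_i\le v\le\eta$ on $Y$ and $c_i(z^i)=s$. All these reported values equal $v^{\rm up}=s$, so the steps are null. The cut $c_i$ imposes $\rho\ge\rho_{i+1}$. The phase visits $z^2,\dots,z^N$, that is, $\gtrsim D^{2-2^{1-n}}$ points.

### 5.2 An example for the classical method

Let $k=n$, $\varepsilon=1/2$, and
$$v(y)=\max\Big\{\rho(y),\ \max_{0\le i\le Q-2}Q^{Q-i}\big(i+1-\rho(y)\big)\Big\},$$
with an exact oracle. Start at the point of rank $Q-1$, where the cut is $\rho$. At rank $i\le Q-2$, only the $i$-th piece is active.

After ranks $0,\dots,i-1$ have been visited, the model exceeds $Q$ at those ranks and equals $\rho$ elsewhere on $Y$. The classical method minimizes the model, so it next visits rank $i$, with gap $Q-1-i$. It therefore evaluates all $Q\asymp D^n$ points.

From the same starting point and with $v^{\rm low}=0$, the stabilized method needs at most $D^{2-2^{2-n}+o(1)}$ calls in total, by Corollary 1.

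## 6 Conclusion and perspectives

On pure integer variables in fixed dimension, the worst-case length of a phase of the stabilized method has exponent $2-2^{2-n}$ with an exact oracle, however weak the feasibility cuts are. Allowing inexact oracles and arbitrarily small tolerances shifts the dimension in this formula by one. It remains open whether the factor $D^{o(1)}$ can be removed. The savings observed on binary problems also call for a different explanation, since the diameter plays no role there.

## Appendix: proofs of the lattice lemmas

*Proof (of Lemma 2)* Write $b=he+b_E$, where $h>0$ and $e$ is a unit vector orthogonal to $E$. Then $d(E')\le h\,d(E)$, $h\le\|b\|$, and $h|y\cdot e|\le|y\cdot b|+\|y_E\|\|b\|$. Therefore
$$h^2(\|y_{E'}\|^2+\sigma)\le\beta(\|y_E\|^2+\sigma)+2\beta\sigma+2\beta\|y_E\|^2.\qquad\square$$

*Proof (of Lemma 3)* Let $k=\dim W$. For a complete flag $\mathcal F=(E_1\subset\dots\subset E_{k-1})$ of rational subspaces of $W$, put $\pi(\mathcal F)=\prod_id(E_i)^{-2}$. The maximum of $\pi$ is $d(W)^2w(W)$.

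We use one classical result: *for the lattice $\mathbb Z^k\subset\mathbb R^k$ and every $p>1$, the sum of $\pi(\mathcal F)^p$ over all complete rational flags is finite.* This is the absolute convergence of Selberg's Eisenstein series for the minimal parabolic subgroup (Terras, 1988, Section 4.5).

Take a reduced basis $u_1,\dots,u_k$ of $W\cap\mathbb Z^n$, ordered by increasing norm. Then $\|\sum x_iu_i\|^2\asymp\sum x_i^2\|u_i\|^2$. Let $E^\circ\subset\mathbb R^k$ be the image of $E$ in these coordinates, and let $U_i=\operatorname{span}(u_1,\dots,u_i)$. If $\dim E=i$, the Cauchy–Binet formula gives
$$d(E)\gtrsim\|u_1\|\cdots\|u_i\|\,d(E^\circ)\ge d(U_i)\,d(E^\circ).$$
Hence $\sum_{\mathcal F}\pi(\mathcal F)^p\lesssim(d(W)^2w(W))^p$. Each hyperplane $E$ belongs to a flag with $\pi=w(E)$, which proves the first bound.

Let $E$ have codimension two. Minkowski's theorem in $W\cap E^\perp$ gives a rational hyperplane $E'\supset E$ with $d(E')^2\lesssim d(E)d(W)$. So $E$ belongs to a flag with $\pi\gtrsim w(E)/(d(E)d(W))$, and the second sum is $\lesssim(d(W)^3w(W))^p$. For $\mathbb Z^k$ this bound is $O(1)$. Since $w(E)/d(E)\lesssim w(E^\circ)/d(E^\circ)$, the sum is also $O(1)$ for $W$. □
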